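# Tailoring Differentially Private Noise to an Arbitrary Distance: A Characterization and a Zero–One Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A posterior distribution can be released privately by calibrating noise to its sensitivity in the distance that also measures accuracy. Whether this works depends on the distance and on the family of possible outputs.

We characterize the metric spaces in which it works under $(\epsilon,\delta)$-differential privacy with $\delta>0$. We consider queries over finite record universes, possibly defined on only a subset of the datasets. Error proportional to sensitivity is achievable for all such queries if and only if, at every scale $\Delta$, the finite subsets of the space have random partitions into cells of diameter $O(\Delta)$ that keep any two points within distance $\Delta$ together with probability at least $1/2$.

This yields a zero–one law. Suppose that error at most $\kappa\ge1$ times the sensitivity can always be reached with probability $s$ under $(\epsilon_0,\delta_0)$-privacy, for some $\epsilon_0$ and some $s>\delta_0$. Then for all $0<\epsilon\le1$ and $0<\delta\le1/2$, error $O(\kappa^2\epsilon^{-1}\log(1/\delta))$ times the *smooth* sensitivity can be reached with probability one. The hidden constant depends only on $\epsilon_0$ and $s-\delta_0$. For small $\delta$ the square is necessary, even for total variation and Hellinger distance.

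As an application, suppose a family of distributions can be estimated from $j$ samples, without privacy, with squared Hellinger risk $d/j$ for every $j$. Then posteriors in that family can be released with Hellinger error $O(d\,\epsilon^{-1}\log(1/\delta))$ times their smooth Hellinger sensitivity. The factor $d$ is optimal in the worst case when $\delta\le1/d$.

## KEYWORDS

Differential privacy, Bayesian inference, Hellinger distance, smooth sensitivity, random partitions

## 1 INTRODUCTION

The Laplace mechanism releases a number with error proportional to its sensitivity. Bayesian inference outputs a distribution, whose error is better measured by a distance between distributions. The paper [1] proposed measuring sensitivity in that distance as well. It studied an exponential mechanism calibrated to the smooth Hellinger sensitivity of Beta and Dirichlet posteriors.

Behind this proposal lies a general question. For which distances, and which families of outputs, does small sensitivity guarantee a proportionally small private error? Under pure privacy, the familiar obstruction is a large packing. Under approximate privacy it is not the right one, since a tree of unbounded degree has arbitrarily large packings and still allows accurate release. We show that the answer is determined by random partitions.

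**Main contributions.** All queries have finite record universes. Our upper bounds cover every such query. Our lower bounds use queries defined on a subset of the datasets, and Section 7.4 explains why this is needed.

- We characterize the metric spaces in which error proportional to sensitivity is achievable (Theorem 3.3). The condition is the finiteness of a number $\sigma$ defined by random partitions. When it holds, one mechanism has error $O(\sigma^2\epsilon^{-1}\log(1/\delta))$ times the smooth sensitivity. Neither this factor nor the smoothing parameter depends on the number of possible outputs.
- We prove a zero–one law. If $\sigma=\infty$, then for some queries error proportional to sensitivity is unattainable with any fixed success probability above $\delta$, however large $\epsilon$ is.
- At each fixed sensitivity, we bound the optimal error from both sides by partitions that keep $k$ nearby points together (Theorems 6.1 and 6.3). For a small constant $\epsilon$, the lower bound has $\log k\approx\log(1/\delta)$. The upper bound has $\log k=O(\log^2(1/\delta))$ and a scale larger by $O(\log(1/\delta))$.
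- We show that nonprivate estimation rates bound $\sigma$ for families of distributions (Theorem 7.1). We also show that the square of $\sigma$ cannot be improved when $\delta$ is small (Theorem 7.2).

The results concern accuracy only. We make no claim of computational efficiency.

**Related Work.**

Dwork, McSherry, Nissim, and Smith [15] already considered sensitivity in general metric spaces. Their mechanism, like that of McSherry and Talwar [22], needs a reference measure of controlled growth. Boedihardjo, Strohmer, and Vershynin [6] describe the accuracy of pure metric privacy through packing numbers. Smooth sensitivity is due to Nissim, Raskhodnikova, and Smith [24].

For independent samples, Bun et al. [11] handle infinite families of distributions through locally small covers. Ghazi, Kumar, and Manurangsi [17] and Bun et al. [9] turn stability into privacy by correlated sampling and voting, and we use both ideas. Afzali et al. [2] show that learnable classes of distributions are privately learnable. The qualitative part of Theorem 7.1 is close to their result. Our characterization concerns worst-case datasets and arbitrary metrics.

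Random partitions that rarely separate nearby pairs, and *padded* partitions that keep whole balls together, are classical [3, 13, 18, 20, 23]. Padding implies separation. Lemma 6.6 gives a converse with quadratic loss for all metric spaces, which to our knowledge is new. For spaces of bounded geometry, qualitative relatives of Lemmas 6.4 and 6.6 appear in the theory of property A [8, 25]. Our bounds do not depend on the sizes of balls.

## 2 PRELIMINARIES

Throughout, $(M,\rho)$ is a metric space, $B(u,r)$ is a closed ball, and $C$ denotes an absolute constant that may change between occurrences.

**Bayesian Inference.**

A prior and a likelihood map a dataset $\mathbf x$ to the posterior
$$\mathsf{BI}(\mathbf x)(\theta)\propto\Pr(\theta)\prod_i\Pr(x_i\mid\theta).$$
In this case $M$ is a family of distributions containing the posteriors. The metric may be total variation $\mathsf{TV}$, or the Hellinger distance $\mathcal H$, where $\mathcal H(P,Q)^2=1-\int\sqrt{dP\,dQ}$. We use the standard inequalities
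$$\mathcal H^2\le\mathsf{TV}\le\sqrt2\,\mathcal H,\qquad \mathcal H(P^j,Q^j)^2\le j\,\mathcal H(P,Q)^2,\qquad \mathsf{TV}(P^j,Q^j)\le j\,\mathsf{TV}(P,Q).$$

**Differential Privacy.**

A *query* is a map $f:\mathcal D\to M$, where $\mathcal D\subseteq\mathcal X^n$ and $\mathcal X$ is finite. Two datasets are *adjacent* if their Hamming distance $d_{\rm Ham}$ is one.

*Definition 2.1.* Two distributions $P,Q$ are $(\epsilon,\delta)$-*close* if $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$, and the same holds with $P$ and $Q$ exchanged. A mechanism is $(\epsilon,\delta)$-*differentially private* if its output distributions on any two adjacent datasets in $\mathcal D$ are $(\epsilon,\delta)$-close.

On a finite set, closeness implies
$$\sum_y\big(P(y)-e^\epsilon Q(y)\big)_+\le\delta.\tag{1}$$

*Definition 2.2.* A query has *sensitivity* $\Delta$ if $\rho(f(\mathbf x),f(\mathbf x'))\le\Delta\, d_{\rm Ham}(\mathbf x,\mathbf x')$ for all $\mathbf x,\mathbf x'\in\mathcal D$. A function $S:\mathcal D\to(0,\infty)$ is a $\gamma$-*smooth bound* if all adjacent $\mathbf x,\mathbf x'\in\mathcal D$ satisfy
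$$\rho(f(\mathbf x),f(\mathbf x'))\le S(\mathbf x)\le e^\gamma S(\mathbf x').$$

For $\mathcal D=\mathcal X^n$ these are the usual notions. Otherwise the first is restricted sensitivity [5]. If $f$ has sensitivity $\Delta$, the constant $\Delta$ is a smooth bound.

**Truncated Laplace Noise.**

Let $T=1+\epsilon^{-1}\ln(1/\delta)$, and let $Z$ have density proportional to $e^{-\epsilon|z|}$ on $[-T,T]$, as in [16]. If $|a-b|\le1$, then $a+Z$ and $b+Z$ are $(\epsilon,\delta)$-close. Indeed, their density ratio is at most $e^\epsilon$ on the common support, and an end interval of length one has mass at most $\delta$.

**Correlated Sampling.**

Distributions on a finite set $Y$ can be sampled jointly as follows [19]. Draw one sequence of independent uniform points of $Y\times[0,1]$. Each distribution takes the $Y$-coordinate of the first point under its graph. The first point under the upper envelope of $P_0,\dots,P_k$ is uniform in that region, so
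$$\Pr[\text{all of }P_0,\dots,P_k\text{ take the same }y,\text{ and }y\in E]\ \ge\ \frac{\sum_{y\in E}\min_iP_i(y)}{\sum_{y}\max_iP_i(y)}.\tag{2}$$
In particular, the samples of $P$ and $Q$ differ with probability at most $2\,\mathsf{TV}(P,Q)$.

## 3 TECHNICAL PROBLEM STATEMENT AND MOTIVATIONS

We want to know how much accuracy a bound on sensitivity guarantees.

*Definition 3.1.* $\mathsf{Err}(\Delta;\epsilon,\delta,s)$ is the infimum of the numbers $R$ with the following property. Every query into $M$ with sensitivity $\Delta$ has an $(\epsilon,\delta)$-differentially private mechanism that, on each $\mathbf x\in\mathcal D$, outputs a point within $R$ of $f(\mathbf x)$ with probability at least $s$.

Only $s>\delta$ is of interest. Publishing $f(\mathbf x)$ with probability $\delta$, and a fixed point otherwise, is $(0,\delta)$-private.

For a partition $\mathcal P$, let $\mathcal P(u)$ be the cell containing $u$. A random partition is $R$-*bounded* if its cells always have diameter at most $R$.

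*Definition 3.2.* For $k\in\{1,2,\dots,\infty\}$, let $\omega_k(\Delta)\in[\Delta,\infty]$ be the least $R\ge\Delta$ such that every finite $F\subseteq M$ has an $R$-bounded random partition with
$$\Pr[A\subseteq\mathcal P(u)]\ge\tfrac12\qquad\text{for all }u\in F\text{ and all }A\subseteq F\cap B(u,\Delta)\text{ with }|A|\le k.$$
The *separation constant* of $M$ is $\sigma(M)=\sup_{\Delta>0}\omega_1(\Delta)/\Delta$.

The least value exists because each $F$ has finitely many distances. The function $\omega_k(\Delta)$ is nondecreasing in $k$ and $\Delta$. The case $k=1$ concerns pairs, and $k=\infty$ concerns whole balls.

Lower bounds on $\omega_1$ have simple certificates. By the minimax theorem, $\omega_1(\Delta)>R\ge\Delta$ holds exactly when there is a finitely supported distribution on pairs within distance $\Delta$ such that every $R$-bounded partition separates more than half of its mass.

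Our main theorem is the following.

**Theorem 3.3.** *Let $M$ be any metric space.*

*(a) Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $T=1+\frac3\epsilon\ln\frac{20}\delta$. Every query with a $(1/T)$-smooth bound $S$ has an $(\epsilon,\delta)$-differentially private mechanism whose error on $\mathbf x$ is, with probability one, at most*
$$C\,\sigma(M)^2\,T\,S(\mathbf x).$$

*(b) Let $\epsilon_0\ge0$ and $0\le\delta_0<s\le1$. If $\mathsf{Err}(\Delta;\epsilon_0,\delta_0,s)\le\kappa\Delta$ for all $\Delta>0$, then*
$$\sigma(M)\le C(1+\kappa)\Big(1+\epsilon_0+\ln\frac1{s-\delta_0}\Big).$$

Thus any nontrivial calibration, valid at all scales, implies calibration at every level of approximate privacy. For example, the hypothesis of (b) may hold only with $\epsilon_0=100$, $\delta_0=0.5$ and $s=0.51$.

## 4 MECHANISM PROPOSITION

### 4.1 Baseline Mechanisms

The exponential mechanism outputs a candidate $r\in\mathcal R$ with probability proportional to $\exp(-\epsilon\rho(f(\mathbf x),r)/2\Delta)$. Its general error bound is $O(\Delta\epsilon^{-1}\log|\mathcal R|)$. The mechanism of [1] replaces $\Delta$ by a smooth bound, with a smoothing parameter of order $\epsilon/\log(|\mathcal R|/\delta)$. Both degrade as the candidate set grows.

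### 4.2 $\mathcal M_\rho$: Partition Based Mechanism

Our mechanism draws a random partition and releases the cell of $f(\mathbf x)$ if a noisy test finds $f(\mathbf x)$ deep inside it. The test follows propose-test-release [14]. Depth is measured against a limited set of nearby points, which is why a finite $k$ suffices.

Fix $\epsilon,\delta,T$ as in Theorem 3.3(a), and put
$$\epsilon_1=\frac\epsilon3,\qquad\delta_1=\frac\delta{20},\qquad t=\lceil2T\rceil,\qquad\eta=\frac{\delta_1}{2t},\qquad k^*=\big\lceil(1+1/\eta)^t\big\rceil.$$
Then $\ln k^*=O(T\ln(T/\delta))$. Each occurrence of $Z$ is a fresh truncated Laplace variable with parameters $(\epsilon_1,\delta_1)$, so $|Z|\le T$.

Let $F=f(\mathcal D)$. For a scale $\Delta$, fix the distribution of a random partition $\mathcal P$ of $F$ that witnesses $\omega_{k^*}(t\Delta)$.

*Test sets.* Put $A_0(u)=\{u\}$. To define $A_{r+1}(u)$, start with $A=A_r(u)$. While some $v\in F\cap B(u,\Delta)$ satisfies
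$$\Pr\big[A\subseteq\mathcal P(u)\text{ and }A_r(v)\not\subseteq\mathcal P(u)\big]>\eta,\tag{3}$$
replace $A$ by $A\cup A_r(v)$. The final set is $A_{r+1}(u)$.

Each replacement lowers $\Pr[A\subseteq\mathcal P(u)]$ by more than $\eta$, so there are at most $1/\eta$ replacements. By induction,
$$u\in A_r(u)\subseteq B(u,r\Delta),\qquad|A_r(u)|\le(1+1/\eta)^r.\tag{4}$$
These sets depend on the distribution of $\mathcal P$ but not on its realization. The *depth* of $u$ in a realized partition is
$$D(u)=\max\{r\le t:\ A_r(u)\subseteq\mathcal P(u)\}.$$

*Trials.* A *trial* at $u$ with scale $\Delta$ draws $\mathcal P$ and $Z$. If $D(u)+Z>T$, it outputs the first point of $\mathcal P(u)$ in a fixed ordering of $F$. Otherwise it fails.

By (4), $D(u)=t$ with probability at least $1/2$. Since $t\ge2T$, a trial succeeds with probability at least $1/2$.

*Definition 4.1.* Given a $(1/T)$-smooth bound $S$, the mechanism $\mathcal M_\rho(\mathbf x)$ draws the scale
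$$\Delta=\exp\big\lceil\ln S(\mathbf x)+1+Z/T\big\rceil.$$
It then runs independent trials at $f(\mathbf x)$ with this scale until one succeeds. It releases only the output of that trial.

The scale always satisfies
$$S(\mathbf x)\le\Delta\le e^3S(\mathbf x).\tag{5}$$

## 5 PRIVACY PROOF

We first fix a scale $\Delta$ and points $u,v\in F$ with $\rho(u,v)\le\Delta$.

### 5.1 Depth Property of $\mathcal M_\rho$

**Lemma 5.1.** *With probability at least $1-\delta_1$ over $\mathcal P$, either $D(u)=D(v)=0$, or $\mathcal P(u)=\mathcal P(v)$ and $|D(u)-D(v)|\le1$.*

*Proof.* For $0\le r<t$, the stopping rule (3) shows that the implication
$$D(u)\ge r+1\ \Longrightarrow\ A_r(v)\subseteq\mathcal P(u)$$
fails with probability at most $\eta$. Since $v\in A_r(v)$, its conclusion gives $\mathcal P(v)=\mathcal P(u)$ and $D(v)\ge r$. The same holds with $u$ and $v$ exchanged. All $2t$ implications hold together with probability at least $1-2t\eta=1-\delta_1$, and they give the claim. □

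### 5.2 Repetition Property of $\mathcal M_\rho$

Let $K^\Delta_u$ be the output distribution of the first successful trial at $u$.

**Lemma 5.2.** *$K^\Delta_u$ and $K^\Delta_v$ are $(2\epsilon_1,10\delta_1)$-close.*

*Proof.* Fix a partition satisfying Lemma 5.1. If both depths are zero, both trials fail. Otherwise the two trials apply the same function to $D(u)+Z$ and $D(v)+Z$, which are $(\epsilon_1,\delta_1)$-close. Averaging over all partitions, single trials at $u$ and $v$ are $(\epsilon_1,2\delta_1)$-close.

Let $p_u,p_v\ge1/2$ be their success probabilities. Then $p_v/p_u\le e^{\epsilon_1}+4\delta_1$. For $E\subseteq F$,
$$K_u^\Delta(E)\le\frac{e^{\epsilon_1}p_vK_v^\Delta(E)+2\delta_1}{p_u}\le e^{2\epsilon_1}K_v^\Delta(E)+4\delta_1(e^{\epsilon_1}+1).$$
The last term is at most $10\delta_1$ because $\epsilon_1\le1/3$. □

### 5.3 $(\epsilon,\delta)$-Differential Privacy

**Lemma 5.3.** *$\mathcal M_\rho$ is $(\epsilon,\delta)$-differentially private.*

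*Proof.* Let $\mathbf x,\mathbf x'$ be adjacent. The scale is a function of $T\ln S(\mathbf x)+Z$, and $T\ln S$ changes by at most one. So the two distributions of the scale are $(\epsilon_1,\delta_1)$-close.

By (5), every scale drawn on $\mathbf x$ is at least $\rho(f(\mathbf x),f(\mathbf x'))$. Lemma 5.2 therefore gives
$$\begin{aligned}\Pr[\mathcal M_\rho(\mathbf x)\in E]&\le\mathbb E_{\Delta\mid\mathbf x}\min\{1,e^{2\epsilon_1}K^\Delta_{f(\mathbf x')}(E)\}+10\delta_1\\&\le e^{3\epsilon_1}\Pr[\mathcal M_\rho(\mathbf x')\in E]+11\delta_1.\end{aligned}$$
Finally, $3\epsilon_1=\epsilon$ and $11\delta_1\le\delta$. □

## 6 ACCURACY ANALYSIS

### 6.1 Accuracy Bound for $\mathcal M_\rho$

**Theorem 6.1.** *With probability one, $\rho(\mathcal M_\rho(\mathbf x),f(\mathbf x))\le\omega_{k^*}(61\,T\,S(\mathbf x))$.*

*Proof.* The output and $f(\mathbf x)$ lie in one cell, whose diameter is at most $\omega_{k^*}(t\Delta)$. By (5) and $t\le3T$, we have $t\Delta\le61\,T\,S(\mathbf x)$. □

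### 6.2 Reduction to Output Perturbation

A general mechanism may use more about $\mathbf x$ than $f(\mathbf x)$. We show that for some queries this does not help.

A *channel* on a finite set $F\subseteq M$ assigns to each $u\in F$ a distribution $K_u$ on $F$. It is $(\epsilon,\delta)$-*private at scale* $\Delta$ if $K_u$ and $K_v$ are $(\epsilon,\delta)$-close whenever $\rho(u,v)\le\Delta$. It is $(R,s)$-*accurate* if $K_u(B(u,R))\ge s$ for all $u$.

**Lemma 6.2.** *Let $R>\mathsf{Err}(2\Delta;\epsilon,\delta,s)$ and $\delta'>\delta$. Every finite $F\subseteq M$ has a $(2R,s)$-accurate channel that is $(\epsilon,\delta')$-private at scale $\Delta$.*

The proof averages over translations, as in the reduction to oblivious noise for linear queries [4].

*Proof.* Let $\mathcal E$ be the set of ordered pairs of distinct points of $F$ within distance $\Delta$. We may treat connected components separately, so assume that the graph $(F,\mathcal E)$ is connected and has an edge. Fix $o\in F$.

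*The query.* Take $\mathcal X=\mathcal E\cup\{*\}$, and let $N(\mathbf x)\in\mathbb Z^{\mathcal E}$ count the occurrences of each edge in $\mathbf x$. Write
$$\partial N=\sum_{(u,v)\in\mathcal E}N_{(u,v)}(\mathbf 1_v-\mathbf 1_u)\in\mathbb Z^F.$$
Let $\mathcal D$ consist of the datasets with $\partial N(\mathbf x)=\mathbf 1_v-\mathbf 1_o$ for some $v\in F$, and put $f(\mathbf x)=v$.

If $f(\mathbf x)=v\ne v'=f(\mathbf x')$, then $\partial(N(\mathbf x)-N(\mathbf x'))=\mathbf 1_v-\mathbf 1_{v'}$. This vector sums to zero on each connected component of the support of $N(\mathbf x)-N(\mathbf x')$. So that support connects $v$ to $v'$. It has at most $2d_{\rm Ham}(\mathbf x,\mathbf x')$ edges, and hence $f$ has sensitivity $2\Delta$.

*The channel.* Choose $N_v\in\mathbb Z^{\mathcal E}$ with $\partial N_v=\mathbf 1_v-\mathbf 1_o$. Fix a basis of the lattice $\Lambda=\{N:\partial N=0\}$. Let $W$ be a combination of the basis vectors with independent coefficients uniform on $\{1,\dots,b\}$.

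The all-ones vector belongs to $\Lambda$ because $\mathcal E$ is symmetric. Adding a fixed multiple of it to $W$ makes every $N_v+W$ nonnegative. Choose $n$ larger than every possible total count. Let $\mathbf x^v$ have counts $N_v+W$, be padded with $*$, and be ordered uniformly at random.

Take a mechanism for $f$ with error $R$ and success probability $s$. Define $K_v$ by running it on $\mathbf x^v$ and rounding to a nearest point of $F$. Rounding at most doubles the error.

*Privacy.* For $e=(u,v)\in\mathcal E$, replace a uniformly chosen $*$ in $\mathbf x^u$ by $e$. The result is an adjacent dataset in $\mathcal D$, uniformly ordered, with counts $N_u+\mathbf 1_e+W$. Since $N_u+\mathbf 1_e-N_v$ is a fixed vector of $\Lambda$, its distribution is within total variation $\tau_b$ of that of $\mathbf x^v$, where $\tau_b\to0$ as $b\to\infty$. Thus $K_u(E)\le e^\epsilon(K_v(E)+\tau_b)+\delta$. Take $b$ large. □

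The query in this proof has two natural forms.

- If $M$ lies in a normed space, $f$ is the restriction of the linear query $o+\sum N_{(u,v)}(v-u)$, which has *global* sensitivity $2\Delta$. This covers $\mathsf{TV}$, and it covers $\mathcal H$ through square roots of densities.
- If $F$ consists of strictly positive distributions on a finite parameter set, $f$ is a posterior map. Use the prior $o$. Give the record $(u,v)$ likelihood $a\,v(\theta)/u(\theta)$ and the record $*$ likelihood $a$, for a small $a>0$. Assign the remaining probability to one extra symbol. The likelihood ratios cancel to give $\mathsf{BI}=f$ on $\mathcal D$.

### 6.3 Lower Bound at a Fixed Sensitivity

The quantity in Theorem 6.1 also bounds the error from below, with a smaller $k$ and a smaller scale.

**Theorem 6.3.** *Let $\epsilon\le1/5$, $0<\delta\le1/40$ and $k=\lfloor1/(40\delta)\rfloor$. Then*
$$\omega_k(\Delta)\le4\,\mathsf{Err}(2\Delta;\epsilon,\delta,0.9)+2\Delta.$$

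*Proof.* Let $R>\mathsf{Err}(2\Delta;\epsilon,\delta,0.9)$, and take the channel of Lemma 6.2 with $\delta'=2\delta$. Draw labels $y_u\sim K_u$ by correlated sampling. Group by label the points with $\rho(u,y_u)\le2R+\Delta$, and make the other points singletons. This partition is $(4R+2\Delta)$-bounded.

Let $A\subseteq F\cap B(u,\Delta)$ have at most $k$ points. Applying (1) to each of them gives
$$\sum_y\max_{v\in A\cup\{u\}}K_v(y)\le e^\epsilon+2k\delta,\qquad\sum_{y\in B(u,2R)}\min_{v\in A\cup\{u\}}K_v(y)\ge e^{-\epsilon}(0.9-2k\delta).$$
By (2), all of $A\cup\{u\}$ receives one label in $B(u,2R)$ with probability at least
$$\frac{0.85\,e^{-1/5}}{e^{1/5}+0.05}>\frac12.$$
In that event $A\subseteq\mathcal P(u)$. □

### 6.4 Amplification Property

When $\epsilon$ is large or $\delta$ is near $s$, the accurate outputs of neighboring points overlap only slightly. The next lemma turns a small overlap $c$ into a high probability of agreement, at a cost logarithmic in $1/c$.

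**Lemma 6.4.** *Let $F$ be a finite metric space and $(\Omega_u)_{u\in F}$ measurable sets in a measure space $(\Omega,\mu)$. Suppose that*

- *$\mu(\Omega_u)\le1$ for all $u$,*
- *$\Omega_u\cap\Omega_v=\emptyset$ whenever $\rho(u,v)>R$,*
- *$\mu(\Omega_u\cap\Omega_v)\ge c>0$ whenever $\rho(u,v)\le\Delta$.*

*Then $F$ has an $(R+\Delta)$-bounded random partition such that, whenever $\rho(u,v)\le\Delta/2$,*
$$\Pr[\mathcal P(u)\ne\mathcal P(v)]\le12\sqrt{\frac{\rho(u,v)\ln(1/c)}\Delta}.\tag{6}$$

*Proof.* Passing to the atoms of positive measure generated by the sets $\Omega_u$ within their union, we may assume that $\Omega$ is finite with positive weights. Norms and inner products are those of $L^2(\mu)$.

For $u\in F$ and $0\le r\le\Delta$, let $w_{u,r}$ be the element of least norm in the closed convex set
$$\mathcal W_{u,r}=\Big\{w:\ \int_{\Omega_v}w\,d\mu\ge1\ \text{ for all }v\in B(u,r)\Big\}.$$
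The function $\mathbf 1_{\Omega_u}/c$ belongs to this set. By Cauchy–Schwarz, every member has norm at least one. Hence $\lambda_u(r)=\ln\|w_{u,r}\|$ lies in $[0,\ln(1/c)]$. Put $\lambda_u(r)=0$ for $r<0$, and let $\hat w_{u,r}=w_{u,r}/\|w_{u,r}\|$. By minimality, $w_{u,r}$ vanishes outside $\bigcup_{v\in B(u,r)}\Omega_v$.

*Nested balls.* Suppose $B(v,r)\subseteq B(u,r')$. Then $\mathcal W_{u,r'}\subseteq\mathcal W_{v,r}$, so $\lambda_v(r)\le\lambda_u(r')$. The optimality condition for the least-norm element gives $\langle w_{v,r},w_{u,r'}\rangle\ge\|w_{v,r}\|^2$. Therefore
$$\|\hat w_{v,r}-\hat w_{u,r'}\|^2\le2\Big(1-\frac{\|w_{v,r}\|}{\|w_{u,r'}\|}\Big)\le2\big(\lambda_u(r')-\lambda_v(r)\big).\tag{7}$$

*Nearby centers.* Let $a=\rho(u,v)\le\Delta/2$ and $0\le r\le\Delta/2$. Both $B(u,r)$ and $B(v,r)$ contain $B(u,r-a)$ and lie in $B(u,r+a)$. Two applications of (7) and the triangle inequality give
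$$\|\hat w_{u,r}-\hat w_{v,r}\|^2\le8\big(\lambda_u(r+a)-\lambda_u(r-a)\big).$$
Choose $r$ uniformly in $[0,\Delta/2]$. The integral of the right side telescopes, so
$$\mathbb E_r\|\hat w_{u,r}-\hat w_{v,r}\|^2\le\frac{16}\Delta\int_{\Delta/2-a}^{\Delta/2+a}\lambda_u(r)\,dr\le\frac{32\,a\ln(1/c)}\Delta.\tag{8}$$

*The partition.* Draw one such $r$ for all points. Draw labels from the probability measures $\hat w_{u,r}^2\,d\mu$ by correlated sampling, and group points by label.

By Cauchy–Schwarz, the measures at $u$ and $v$ have total variation distance at most $\|\hat w_{u,r}-\hat w_{v,r}\|$. Their labels differ with at most twice that probability. Now (8) and Jensen's inequality give (6).

If $u$ and $v$ share a label, it lies in $\Omega_{u'}\cap\Omega_{v'}$ for some $u'\in B(u,r)$ and $v'\in B(v,r)$. Thus $\rho(u,v)\le R+2r\le R+\Delta$. □

**Corollary 6.5.** *Let $F$ be a finite metric space.*

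*(i) Suppose an $R$-bounded random partition keeps each pair within distance $\Delta$ together with probability at least $c>0$. Then some $(R+\Delta)$-bounded random partition satisfies (6).*

*(ii) Suppose an $(R,s)$-accurate channel is $(\epsilon,\delta)$-private at scale $\Delta$, with $s>\delta$. Then some $(2R+3\Delta)$-bounded random partition satisfies (6) with $c=e^{-\epsilon}(s-\delta)$.*

*Proof.* For (i), let $\Omega$ consist of the pairs $(\mathcal P,A)$ with $A$ a cell of $\mathcal P$, weighted by the probability of $\mathcal P$. Let $\Omega_u$ consist of the pairs with $u\in A$, and apply Lemma 6.4.

For (ii), use counting measure times Lebesgue measure, and put
$$\Omega_u=\{(y,z):\ y\in B(u,R+\Delta),\ 0<z\le K_u(y)\}.$$
These sets are disjoint when $\rho(u,v)>2R+2\Delta$. When $\rho(u,v)\le\Delta$, (1) gives
$$\mu(\Omega_u\cap\Omega_v)\ge e^{-\epsilon}\sum_{y\in B(u,R)}\min\{K_u(y),e^\epsilon K_v(y)\}\ge e^{-\epsilon}(s-\delta).$$
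Lemma 6.4 again applies. □

### 6.5 Padding Property

It remains to pass from pairs to whole balls. A union bound is unavailable because balls may be arbitrarily large. We use two scales instead.

**Lemma 6.6.** *Let $C_0=10^4$. In every metric space,*
$$\omega_\infty(\Delta)\le3\,\omega_1\big(2C_0\,\omega_1(C_0\Delta)\big).$$
*In particular, $\omega_\infty(\Delta)\le C\sigma(M)^2\Delta$.*

*Proof.* Put $R=2\omega_1(C_0\Delta)$ and $R'=2\omega_1(C_0R)$, and assume both are finite. Fix a finite $F\subseteq M$. Since $12\sqrt{\ln2/C_0}\le1/10$, Corollary 6.5(i) with $c=1/2$ gives two random partitions of $F$:

- an $R$-bounded $\mathcal P$ that separates each pair within distance $\Delta$ with probability at most $1/10$;
- an $R'$-bounded $\mathcal Q$ that separates each pair within distance $R$ with probability at most $1/10$.

Let $J_u$ be the distribution of the first point of $\mathcal P(u)$ in a fixed ordering. It is supported in $B(u,R)$, and $\mathsf{TV}(J_u,J_v)\le1/10$ whenever $\rho(u,v)\le\Delta$.

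Now draw only $\mathcal Q$. Label $u$ by the cell $A\in\mathcal Q$ with $J_u(A)>1/2$, if there is one. Group points by label, and make unlabeled points singletons. A labeled point is within $R$ of its cell $A$, so all diameters are at most $R'+2R\le3\omega_1(C_0R)$.

For each $u$ we have $\mathbb E\,J_u(F\setminus\mathcal Q(u))\le1/10$. By Markov's inequality, $J_u(\mathcal Q(u))>0.7$ with probability at least $2/3$. In that event *every* $v\in F\cap B(u,\Delta)$ has $J_v(\mathcal Q(u))>0.6$, so the whole ball receives one label. □

### 6.6 Proof of the Zero–One Law

*Proof of Theorem 3.3.* Part (a) follows from Lemma 5.3, Theorem 6.1, the inequality $\omega_{k^*}\le\omega_\infty$, and Lemma 6.6.

For (b), put $\ell=1+\epsilon_0+\ln(1/(s-\delta_0))$. Apply Lemma 6.2 with
$$R=\mathsf{Err}(2\Delta;\epsilon_0,\delta_0,s)+\Delta,\qquad\delta'=\frac{s+\delta_0}2.$$
Then apply Corollary 6.5(ii), in which $\ln(1/c)\le\ell$. By (6), pairs within distance $\Delta/(576\ell)$ stay together with probability at least $1/2$. Thus
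$$\omega_1\Big(\frac\Delta{576\,\ell}\Big)\le4\,\mathsf{Err}(2\Delta;\epsilon_0,\delta_0,s)+7\Delta.\tag{9}$$
The hypothesis now gives $\sigma(M)\le576(8\kappa+7)\ell$. □

The same bounds give a zero–one law for vanishing error. If $\mathsf{Err}(\Delta;\epsilon_0,\delta_0,s)\to0$ as $\Delta\to0$ for one triple with $s>\delta_0$, then $\omega_1(\Delta)\to0$ by (9). Lemma 6.6 and Theorem 6.1 then give $\mathsf{Err}(\Delta;\epsilon,\delta,1)\to0$ for all $\epsilon,\delta>0$.

## 7 EVALUATIONS ON FAMILIES OF DISTRIBUTIONS

### 7.1 Families That Can Be Estimated

Sampling from a distribution and estimating it again is a weakly private channel. The results above convert it into a private mechanism. These samples are synthetic, and the actual dataset remains arbitrary.

**Theorem 7.1.** *Let $M$ be a family of distributions with the Hellinger distance. Suppose that for every $j\ge1$ there is an estimator $\hat P_j$ from $j$ independent samples, not necessarily private, with*
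$$\sup_{P\in M}\mathbb E\,\mathcal H(\hat P_j,P)^2\le r_j.$$

*(a) If $r_j\le d/j$ for all $j$, where $d\ge1$, then $\sigma(M)\le C\sqrt d$. For any query into $M$, including a posterior map, $\mathcal M_\rho$ has error at most $C\,d\,T\,S(\mathbf x)$.*

*(b) If $r_j\to0$, then $\mathsf{Err}(\Delta;\epsilon,\delta,1)\to0$ as $\Delta\to0$, for all $\epsilon,\delta>0$.*

*Proof.* Fix a finite $F\subseteq M$ and a scale with $\Delta^2\le1/8$. Put $j=\lfloor1/(8\Delta^2)\rfloor$. On input $P\in F$, draw $j$ samples from $P$, compute $\hat P_j$, and round to $F$.

If $\mathcal H(P,Q)\le\Delta$, then $\mathsf{TV}(P^j,Q^j)\le\sqrt{2j}\,\Delta\le1/2$. So this channel is $(0,1/2)$-private at scale $\Delta$. By Markov's inequality it is $(4\sqrt{r_j},3/4)$-accurate. Corollary 6.5(ii) gives
$$\omega_1(\Delta/C)\le8\sqrt{r_j}+3\Delta.$$
In case (a) the right side is at most $C\sqrt d\,\Delta$. At larger scales a single cell suffices, since $\mathcal H\le1$. In case (b) the right side tends to zero. Both conclusions follow from Lemma 6.6 and Theorem 6.1. □

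The same proof with $j=\lfloor1/(2\Delta)\rfloor$ applies to total variation. If $\mathbb E\,\mathsf{TV}(\hat P_j,P)\le d/j$ for all $j$ and $P$, then $\sigma(M,\mathsf{TV})\le Cd$.

### 7.2 The Square Is Necessary

The Gaussian mechanism suggests that the factor $d$ in Theorem 7.1 might be reduced to $\sqrt d$. In general it cannot. Our example combines the Boneh–Shaw fingerprinting code [7], used against privacy as in [12], with a rare revealing component as in [10].

**Theorem 7.2.** *For every integer $m\ge2$ and every $\epsilon\ge0$ there is a finite family of distributions with the following properties.*

*(a) It has estimators with $\mathbb E\,\mathcal H^2\le\mathbb E\,\mathsf{TV}\le4m/j$ for all $j$. Hence its separation constant is at most $C\sqrt m$ in $\mathcal H$ and at most $Cm$ in $\mathsf{TV}$.*

*(b) For $\delta\le1/(4m)$,*
$$\mathsf{Err}_{\mathcal H}(4/m;\epsilon,\delta,\tfrac12)\ge\frac1{60},\qquad\mathsf{Err}_{\mathsf{TV}}(6/m^2;\epsilon,\delta,\tfrac12)\ge\frac1{40}.$$

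The ratio of error to sensitivity is therefore $\Omega(m)$ in $\mathcal H$ and $\Omega(m^2)$ in $\mathsf{TV}$. The weak channels of Section 7.1 have ratios $O(\sqrt m)$ and $O(m)$.

*Proof.* Choose an integer $b>24e^\epsilon m^3$, and put $N=(2m^2+m-1)b$. Index the family by tuples $u=(z_1,\dots,z_m)$ of strings in $\{0,1\}^N$, any two of which differ in at most $N/m$ coordinates. Write $\bar u=\frac1m\sum_iz_i$.

To sample $P_u$, choose $i\in\{1,\dots,m\}$ uniformly. With probability $1/m$, output the whole entry $(i,z_i)$. Otherwise choose a coordinate $l$ uniformly and output $(l,z_i(l))$. The two kinds of output carry different tags.

If $u$ and $v$ differ in $h$ entries, then
$$\mathsf{TV}(P_u,P_v)=\frac h{m^2}+\Big(1-\frac1m\Big)\frac{\|\bar u-\bar v\|_1}N.\tag{10}$$
If $h<m$, the tuples share an entry, so corresponding entries differ in at most $2N/m$ coordinates. Hence
$$\mathsf{TV}(P_u,P_v)\le3h/m^2\qquad(h<m).\tag{11}$$

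*Part (a).* Return any member of the family that agrees with all the whole entries observed. No whole entry is observed with probability at most $e^{-j/m}\le m/j$. The expected number of unobserved entries is at most $me^{-j/m^2}\le m^3/j$. By (11), the expected total variation error is at most $4m/j$.

*Part (b).* We show that no channel has total variation error at most $1/20$ with probability $1/2$ while keeping tuples that differ in one entry $(\epsilon,\frac1{3m})$-close. Suppose one does.

Assign types in $\{0,\dots,m\}$ to the coordinates uniformly at random, with $m^2b$ coordinates of each of the types $0$ and $m$, and $b$ coordinates of every other type. Let $z_i(l)=1$ exactly when the type of $l$ is at least $i$. The entries differ only on $(m-1)b\le N/m$ coordinates, so $u=(z_1,\dots,z_m)$ is a valid tuple.

Run the channel on $P_u$, and call its output $P_v$. Let $q_i$ be the average of $\bar v$ over the coordinates of type $i$. On success, (10) gives $\|\bar u-\bar v\|_1\le N/10$. Types $0$ and $m$ each cover at least $N/3$ coordinates, so $q_m-q_0\ge1/2$. Therefore some fixed $i\in\{1,\dots,m\}$ satisfies
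$$\Pr\Big[q_i-q_{i-1}\ge\frac1{2m}\Big]\ge\frac1{2m}.\tag{12}$$

Now replace $z_i$ by a copy of another entry, and run the channel on the new tuple. None of its entries distinguishes type $i-1$ from type $i$. Condition on the output and on the positions of all other types. The split of the remaining coordinates between these two types is still uniform.

Thus $q_i$ and $q_{i-1}$ have the same conditional mean, and each has conditional variance at most $1/(4b)$. By Chebyshev's inequality, the event in (12) now has probability at most $4m^2/b$. Applying closeness for each assignment of types and averaging gives
$$\frac1{2m}\le e^\epsilon\frac{4m^2}b+\frac1{3m},$$
which contradicts the choice of $b$.

By (11), tuples differing in one entry are within $3/m^2$ in $\mathsf{TV}$ and within $2/m$ in $\mathcal H$. Also, Hellinger error at most $1/30$ implies total variation error at most $1/20$. Lemma 6.2 with $\delta'=1/(3m)$ gives both bounds. □

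### 7.3 Concrete Families

**Bernoulli data with any prior.** For a prior on $(0,1)$, let $P_i$ be the posterior after $i$ successes in $n$ trials. Then
$$-\ln\big(1-\mathcal H(P_i,P_j)^2\big)=\frac{\psi(i)+\psi(j)}2-\psi\Big(\frac{i+j}2\Big),$$
where $\psi(z)=\ln\mathbb E_{\rm prior}[\theta^z(1-\theta)^{n-z}]$ is convex. So $\mathcal H(P_i,P_j)$ cannot decrease when the interval $[i,j]$ grows.

Given any subset of these posteriors, cut it at consecutive gaps larger than $\Delta$. Split each piece greedily into maximal intervals of diameter at most $\Delta$. A pair within distance $\Delta$ then lies in one interval or in two consecutive ones. Merging consecutive intervals in pairs, with random parity, shows that $\sigma\le3$.

Thus the Beta-Binomial problem of [1], and its extension to any prior on $(0,1)$, has Hellinger error $O(T\,S(\mathbf x))$ with a smoothing parameter independent of $n$.

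**Two-parameter families.** Consider a family with a connected open parameter set in $\mathbb R^2$ and continuous, positive definite Fisher information. Give it the Fisher–Rao distance. Join each pair in a finite subset by a polygonal path of at most twice their distance. The paths form a weighted planar graph that preserves these distances within a factor of two.

Weighted planar graphs have $O(\Delta)$-bounded random partitions keeping each pair within distance $\Delta$ together with probability at least $1/2$ [18, 20]. So $\sigma\le C$ for all such families. This includes the Beta, Gamma and normal families with unbounded parameters.

**Unions of families.** For subsets $M_1,\dots,M_N$ of one metric space,
$$\sigma(M_1\cup\dots\cup M_N)\le C\ln(2N)\max_i\sigma(M_i).$$
To see this, fix a finite $F$ and choose $i$ uniformly. Partition $F\cap M_i$ at scale $2\Delta$. Give each point within $\Delta$ of $F\cap M_i$ the cell of its nearest point there, and make the other points singletons. Every pair within distance $\Delta$ stays together with probability at least $1/(2N)$, and Corollary 6.5(i) applies.

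### 7.4 Queries Defined on Every Dataset

Theorem 3.3(b) would be false if its hypothesis covered only queries that map all of $\mathcal X^n$ into $M$.

Let $M$ be a Ramanujan graph of sufficiently large constant degree, with girth $g$ and diameter both of order $\log|M|$ [21]. By expansion, a partition into cells whose diameter is a small multiple of $\log|M|$ cuts more than half of the edges. So $\sigma(M)=\Omega(\log|M|)$.

Now let $f:\mathcal X^n\to M$ have sensitivity $\Delta<g/4$, and map each adjacent pair of datasets to the geodesic between their values. Every closed walk of adjacent datasets can be contracted using triangles and squares. Their images are closed walks shorter than $g$, so they are contractible in $M$. Hence $f$ lifts to the universal covering tree with the same sensitivity.

Trees are planar, so the lift can be released with error $O(T\Delta)$ and projected back to $M$. If $\Delta\ge g/4$, any fixed output has error $O(\Delta)$. Both bounds are independent of $|M|$.

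For this narrower class of queries, finiteness of $\sigma$ remains sufficient. We do not obtain a matching characterization for it.
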